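# The Smallest Margin Cost Function for Combining Hypotheses

Claude

*Autonomous unpublished manuscript*

The error of a voted combination of classifiers can be bounded by the sample average of a cost function of the margin, plus a complexity penalty. We determine how small the cost function can be for a given penalty.

For m examples, a finite class of n binary base classifiers and a parameter N ≥ 1, put σ = N ln n/m. We give an explicit cost function C_N that charges exactly 1 for a mistake and requires a penalty of only (1+o(1)) σ ln(1/σ) as σ → 0. At small positive margins α it is approximately 1 − x ln(1+1/x), where x = Nα²/2.

We then show that, for base classes of superpolynomial size (ln m = o(ln n)), every cost function with C(0) ≤ 1 that supports this penalty lies above C_N − o(1) at every margin. In the same regime, this gives the exact coefficient of σ ln(1/σ) in the least penalty of every normalized cost function of fixed shape and vanishing width. The coefficient is finite only if the cost is flat at the origin and decays no faster than an inverse square. The costs of AdaBoost and DOOM II have neither property, and need a penalty of order at least √σ.

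## 1 Introduction

Mason, Baxter, Bartlett and Frean (2000) showed that many voting methods perform gradient descent on a cost function of the margin, and proposed choosing that function from a generalization bound. Their Theorem 12.2, taken from Mason, Bartlett and Baxter (2000), has the form

$$\Pr[yF(\mathbf x)\le 0]\ \le\ \mathbf E_S\,C(yF(\mathbf x))+\epsilon\qquad\text{for all }F\in\operatorname{co}(\mathcal F).\tag{1}$$

It applies to "B-admissible" costs, which resolve margins at a scale of about N^{−1/2}, and its penalty ε is of order √(N ln n/m). They point out that the bound improves as the cost gets smaller. The sigmoid cost of their algorithm DOOM II is modelled on the admissible ones.

Admissibility is only a sufficient condition for (1). In this paper we ask which costs actually satisfy it. We use the normalization C(0) ≤ 1, which holds for the exponential, base-two logit, hinge and sigmoid costs. For large finite base classes and small penalties, the answer is that there is an asymptotically smallest cost function, and it has a closed form.

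In Section 2 we define this function and state the results. Its penalty is, up to a logarithm, the square of the penalty above, although the training error still enters with coefficient one. In Section 3 we prove the upper bound. The proof approximates F by entropy projections, taking the margins in decreasing order, so that all margin scales share a single entropy budget of ln n. In Section 4 we construct examples that match the bound, including its leading constant. In Section 5 we apply the results to particular costs and margin distributions.

Margin bounds for voting methods go back to Schapire et al. (1998). Koltchinskii and Panchenko (2002) proved (1) for bounded λ-Lipschitz costs dominating the mistake indicator, with ε = O(λ√ρ), where ρ = ln n/m. The strongest earlier bound for finite classes that we know of is due to Larsen and Schalburg (2025), improving Gao and Zhou (2013). If a fraction τ_θ of the margins are at most θ, where θ² > eρ, it bounds the error at fixed confidence by

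$$\tau_\theta+O\Big(\sqrt{\tau_\theta\ln(e/\tau_\theta)\,\rho/\theta^2}+(\rho/\theta^2)\ln(\theta^2/\rho)\Big).\tag{2}$$

Among bounds that use only θ and τ_θ, this is tight up to constants over a wide range (Grønlund et al., 2019, 2020). Its square root can be traded for a factor larger than one on τ_θ, but the bound then no longer approaches the training error. Our bound needs neither the square root nor the factor. When the training error is a positive constant and the small positive margins are evenly spread, it reduces the certified gap from the order ρ^{1/4} given by (2) to O((ρ ln(1/ρ))^{1/3}). For other margin distributions (2) can be smaller.

Several of our tools are known. We use sample compression (Littlestone and Warmuth, 1986), which Graepel et al. (2001) connected to margins through mistake bounds, and the entropy projections of Kivinen and Warmuth (1999). The examples bias random classifiers on cells with atypical sample counts, as in Grønlund et al. (2019, 2020). The entropy threshold for random ±1 polytopes goes back to Dyer et al. (1992), and we reach it by an ε-net argument of the kind used by Naszódi (2019).

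## 2 Valid cost functions of the margin

Let 𝒟 be a distribution on X × {±1}, let S be a sample of m independent examples, and let ℱ be a class of at most n functions from X to {±1}, where n ≥ 2. We write co(ℱ) for its convex hull and **E**_S for the sample average. A zero margin counts as an error.

**Definition 1.** A pair (C, ε), with C: [−1,1] → ℝ, is *valid* for (m, n) if, for every such 𝒟 and ℱ, inequality (1) holds with probability at least 1/2. The *least penalty* of C is the infimum of the ε for which (C, ε) is valid.

Let kl(a,b) be the relative entropy between the distributions on {±1} with means a and b, and put

$$I(\alpha)=\mathrm{kl}(\alpha,0)=\tfrac{1+\alpha}2\ln(1+\alpha)+\tfrac{1-\alpha}2\ln(1-\alpha).$$

We have kl(a,b) ≥ (a−b)²/2 and α²/2 ≤ I(α) ≤ α². Also I(1) = ln 2, and I(α) ∼ α²/2 as α → 0. Define

$$\varphi(x)=1-x\ln\Big(1+\frac1x\Big)=\int_0^1\frac{s\,ds}{x+s},\qquad 
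C_N(\alpha)=\begin{cases}1&\alpha\le0,\\ \varphi(N I(\alpha))&\alpha>0.\end{cases}$$

The function φ decreases from 1 to 0, and φ(x) ∼ 1/(2x) as x → ∞. The inequality ln(1+u) ≥ 2u/(2+u) gives

$$C_N(\alpha)\le\varphi(N\alpha^2/2)\le\frac1{1+N\alpha^2}\qquad(\alpha>0).\tag{3}$$

The first theorem gives a penalty for C_N.

**Theorem 2.** There is an absolute constant K such that, for any 𝒟, any ℱ of size at most n and any δ ∈ (0,1), the following holds with probability at least 1−δ. For every F ∈ co(ℱ) and every real N ≥ 1 with σ := N ln n/m ≤ 1/2,

$$\Pr[yF(\mathbf x)\le0]\le \mathbf E_S\,C_N(yF(\mathbf x))+\sigma\Big(\ln\frac1\sigma+K\ln^{2/3}\frac1\sigma\Big)+\frac{N\ln(1/\delta)}m .$$

The second shows that a normalized cost cannot go below C_N at one margin, however large it is made at other nonzero margins. It assumes neither continuity nor monotonicity.

**Theorem 3.** Let m, n, N ≥ 1, C and ε vary along a sequence on which n/m → ∞ and σ := N ln(n/m)/m → 0. Suppose that (C, ε) is valid for (m, n), that C(0) ≤ 1, and that ε ≤ (1+o(1)) σ ln(1/σ). Then

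$$C(\alpha)\ge C_N(\alpha)-o(1)\qquad\text{uniformly in }\alpha\in[-1,1].$$

When ln m = o(ln n), the two definitions of σ agree up to a factor 1+o(1), and the theorems match. When n ≥ m², they agree within a factor of two.

## 3 The upper bound

Identify an example with the vector z = (y f(**x**))_{f∈ℱ}. The examples then form a finite set, with true distribution P and empirical distribution P_S. The sample is z_1, …, z_m. We write F(z) for the margin of F at z, and Pg for the mean of a function g.

Until the last step, N is fixed. Put σ = N ln n/m, L = ln(1/σ) and η = L^{−1/3}. We may assume that L exceeds a large absolute constant, since otherwise the theorem is trivial for large K. Implied constants are absolute.

### 3.1 Stages

Put

$$u_0=\max\{\sigma^2,\,1/(N\ln2)\},\qquad u_j=(1+\eta)^ju_0,\qquad v_j=\min\{u_j,1\}.$$

Let J be the least index with u_J ≥ σ^{−2}. Then J ≤ L². For 1 ≤ j ≤ J, define α_j ∈ (0,1) by N I(α_j) = 1/u_j, and set t_j = ηα_j. Stage j will look for the sample points whose margin is at least α_j.

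Choose an integer Δ with L ≤ (1+η)^Δ ≤ 2L. Call stage i *early* if u_i ≤ L^{−5}, and *late* otherwise. For early i put s_i = L⁴u_i. Then

$$u_{i+\Delta+1}\le s_i\le 1/L,\qquad 3\alpha_{i+\Delta}\le t_i/4.\tag{4}$$

The last inequality follows from α²_{i+Δ} ≤ 2α_i²/L.

Given functions G_1, …, G_J, which will approximate F, define sets recursively by

$$O_j=\bigcup_{j-\Delta\le i<j}A_i\ \cup\bigcup_{i<j-\Delta}B_i,\qquad A_j=\{G_j>t_j\}\setminus O_j,$$

$$E_i=\begin{cases}A_i\cap\{G_{i+\Delta}\le t_i/4\}&i\text{ early},\\ \emptyset&i\text{ late},\end{cases}\qquad B_i=A_i\setminus E_i.$$

Thus A_i is newly declared to be correctly classified at stage i. An early declaration is reviewed Δ stages later, when E_i is withdrawn and B_i is kept. The set O_j depends only on G_1, …, G_{j−1}. By definition,

$$z\in A_i\cap A_j,\ i<j\quad\Longrightarrow\quad z\in E_i\ \text{ and }\ j>i+\Delta.\tag{5}$$

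It follows that the B_i are disjoint, that a point lies in at most one late A_i, and that E_i is disjoint from O_{i+Δ+1}.

Let ψ(u) = ln(1+u)/u = 1 − φ(1/u), and put

$$a_j=(1-\eta v_j)\psi(u_j),\qquad w=\sum_i a_i1_{B_i}+\sum_{i\text{ early}}s_i1_{E_i}.$$

The a_j decrease with j, and a_j ≥ 1 − u_j.

**Lemma 4.** Suppose that G_l(z) > t_l for l = j and for every l > j with u_l ≤ 1. Then w(z) ≥ a_j.

**Proof.** The point z lies in A_j ∪ O_j. If z ∈ B_i for some i ≤ j, then w(z) ≥ a_i ≥ a_j. Otherwise z ∈ E_i for some i ≥ j−Δ. Take the largest such i and let l = i+Δ+1 > j. By (4), G_l(z) > t_l. Since z ∉ O_l, we get z ∈ A_l, and z ∈ B_l by the maximality of i. Hence w(z) ≥ a_l + s_i ≥ 1 − u_l + s_i ≥ 1. ■

### 3.2 Describing an approximation

We maintain a convex combination G with positive weights, initially uniform. To *reset* G(z) to v ∈ (−1,1), multiply the weights of the classifiers correct at z by (1+v)/(1+G(z)), and the other weights by (1−v)/(1−G(z)). If all classifiers agree at z, a reset does nothing.

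A *history* is a finite sequence of moves with nondecreasing stage numbers. It determines G_j, the value of G after all moves of stages at most j, and hence all the sets above. The moves of stage j, and their *masses*, are as follows.

- A **sample move** names an index ℓ and resets G(z_ℓ) to α_j. Its mass is 1/(4Jm).
- A **local move** names a point z of A := {G > t_j} \ O_j and resets G(z) to t_j/2. Its mass is P(z | A)/(4J). It is available when P(A) > 0.
- A **global move** names a point z and a sign, and resets G(z) to G(z) ± 3α_j. Its mass is P(z)/(8J). It is available when the new value lies in (−1,1).

The moves available after any history have total mass at most 3/4. Let π(h) be the product of the masses in a history h, so that Σ_h π(h) ≤ 4. Let U(h) be the set of indices named by its sample moves.

The *tests* of h are the positive functions

$$g_j=\prod_{i\le j}(1+u_i1_{A_i})\quad(j\le J),\qquad\qquad 1-s_i1_{E_i}\quad(i\text{ early}).$$

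There are at most 2J of them. Define

$$M(h)=\sum_{\text{tests }g}\ \prod_{\ell\notin U(h)}\frac{g(z_\ell)}{Pg},\qquad \Phi(h)=\sum_{h'\text{ extending }h}\frac{\pi(h')}{\pi(h)}M(h'),$$

where π(h) > 0 and h counts as an extension of itself.

**Lemma 5.** With probability at least 1 − δL^{−5}, the empty history satisfies ln Φ(∅) ≤ Λ_0 := ln(8JL⁵/δ). Moreover, any set of moves available after h with total mass at least ω contains a move whose result h′ satisfies Φ(h′) ≤ Φ(h)/ω.

**Proof.** Fix a formal sequence of moves h, with π(h) = 0 if one of them is unavailable. Both π(h) and the tests depend only on the z_ℓ with ℓ ∈ U(h). Conditionally on these, each product in M(h) has mean one. Hence **E**Φ(∅) ≤ 2J **E**Σ_h π(h) ≤ 8J, and Markov's inequality gives the first claim.

The second claim holds because Φ(h) equals M(h) plus the mass-weighted sum of Φ over the one-move extensions of h. ■

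From now on we work on the event in Lemma 5. It does not depend on F.

### 3.3 Choosing the moves

Algorithm 1 builds a history for a given F. It uses P, and serves only as part of the proof.

---

**Algorithm 1: Approximation by stages**

**Require:** a combination F ∈ co(ℱ), the sample and the distribution P.

Start with the empty history. For j = 1, …, J, repeat the following while at least one of these conditions holds:

1. P_S(F ≥ α_j, G ≤ t_j) > σ(1+u_j)/L³. The useful moves are the sample moves at these points.
2. P(A ∩ {F ≤ t_j/2}) > P(A)/L⁶. The useful moves are the local moves at these points.
3. P(|G − F| > 3α_j) > σ². The useful moves are the global moves towards F at these points.

Pick a condition that holds, and append the useful move of positive mass that minimizes Φ.

---

By Lemma 5, a move increases ln Φ by at most its *price*, which in the three cases is

$$L-\ln(1+u_j)+\ln(4JL^3),\qquad \ln(4JL^6),\qquad 2L+\ln(8J).$$

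The price of any move that is made is positive. Define the *charge* of a move to be its price, increased by 1 + ln(1+u_j) if it is a sample move.

**Lemma 6.** Algorithm 1 terminates, and makes at most 2mσu_j sample moves in stages 1, …, j. For some L′ = L + O(L^{2/3}),

$$\sum_j\frac1{u_j}\,(\text{total charge in stage }j)\le m\sigma L'.\tag{6}$$

**Proof.** Consider the relative entropy of the weights of F with respect to those of G. It starts at no more than ln n and is never negative.

A reset of G(z) to v reduces it by kl(F(z), G(z)) − kl(F(z), v). This expression is affine in F(z), equals kl(v, G(z)) when F(z) = v, and grows as F(z) moves beyond v, away from G(z). In a useful move v lies between G(z) and F(z), so the reduction is at least kl(v, G(z)).

The inequality ln(1+x) ≤ x gives I(α) − kl(α,t) ≤ αt. A sample move therefore gains at least

$$\mathrm{kl}(\alpha_j,t_j)\ge I(\alpha_j)-\eta\alpha_j^2\ge\frac{1-2\eta}{Nu_j}.$$

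A local move gains at least t_j²/8 ≥ η²/(8Nu_j). A global move gains at least 9α_j²/2 ≥ 9/(2Nu_j). Since N ln n = mσ, this proves termination and the bound on the number of sample moves.

The three charges are L + O(ln L), O(ln L) and at most 3L. Also η^{−2} ln L = o(L). In each case the charge divided by u_j is thus at most NL′ times the gain. Summing gives (6). ■

### 3.4 Proof of Theorem 2

Run Algorithm 1 for F. Let h_j be the history at the end of stage j, let U_j = U(h_j), and let Λ_j be Λ_0 plus the prices of its moves. Then

$$\ln M(h_j)\le\Lambda_j\le\Lambda_0+m\sigma L'u_j.\tag{7}$$

Later moves do not change the sets A_i with i ≤ j, or the sets E_i with i+Δ ≤ j.

**Step 1: the declared sets.** Let z ∈ A_i. By (5), the indices l < i with z ∈ A_l are early, and are more than Δ apart from each other and from i. Their values u_l sum to at most 2 min{u_i/L, L^{−5}} ≤ 2v_i/L. Expanding the product g_j one factor at a time gives

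$$Pg_j-1\le\sum_{i\le j}u_i(1+4v_i/L)P(A_i).$$

Put

$$X_i=\ln(1+u_i)P_S(A_i)-u_i(1+4v_i/L)P(A_i),\qquad Z_j=\Lambda_j+\sum_{\ell\in U_j}\ln g_j(z_\ell)$$

for i, j ≥ 1, and Z_0 = 0. Apply (7) to the test g_j and use 0 ≤ ln Pg_j ≤ Pg_j − 1. We obtain

$$\sum_{i\le j}X_i\le Z_j/m\qquad\text{for every }j.$$

The Z_j are nondecreasing, and the multipliers (1−ηv_i)/u_i are positive and decreasing. Summation by parts gives

$$\sum_i\frac{1-\eta v_i}{u_i}X_i\le\frac1m\sum_j\frac{Z_j-Z_{j-1}}{u_j}.$$

Apart from prices, an index ℓ first named in stage l contributes to the last sum the amount

$$\sum_{i:\,z_\ell\in A_i}\frac{\ln(1+u_i)}{u_{\max\{i,l\}}}.$$

The early terms total at most 1/u_l. There is at most one late term, and it is at most ln(1+u_l)/u_l because ψ decreases. The charge of the move covers both.

Now use (6) and the inequality (1−ηv_i)(1+4v_i/L) ≤ 1 − ηv_i/2. The result is

$$\sum_iT_i\le\sigma L'+\frac{\Lambda_0}{mu_1},\qquad T_i:=a_iP_S(A_i)-(1-\eta v_i/2)P(A_i).\tag{8}$$

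**Step 2: false declarations.** Condition 2 fails at the end of stage i, so

$$P(A_i\cap\{F\le t_i/2\})\le P(A_i)/L^6.\tag{9}$$

If i is late, then B_i = A_i and L^{−6} ≤ ηv_i/2. Hence

$$T_i\ge a_iP_S(B_i)-P(B_i\cap\{F>0\}).\tag{10}$$

Now let i be early. Condition 3 fails at the end of stage i+Δ. By (4), |G_{i+Δ} − F| ≤ t_i/4 outside a set of probability at most σ². Together with (9), this gives

$$P(B_i\cap\{F\le0\})\le\sigma^2,\qquad P(E_i)\le P(A_i)/L^6+\sigma^2.\tag{11}$$

Apply (7), with j = i+Δ, to the test 1 − s_i1_{E_i}. Using s ≤ −ln(1−s) ≤ s/(1−s), we get

$$\frac{s_i}{1-s_i}\,mP_S(E_i)\ge(m-|U_j|)\,s_iP(E_i)-\Lambda_j.$$

Lemma 6 and (4) give |U_j| ≤ ms_i. With ξ_i = Λ_{i+Δ}/(ms_i), it follows that

$$P_S(E_i)\ge(1-2s_i)P(E_i)-\xi_i.$$

Since a_i − s_i ≥ 1 − 2s_i, this implies a_iP_S(E_i) ≥ s_iP_S(E_i) + (1−4s_i)P(E_i) − ξ_i. By (11), 4s_iP(E_i) ≤ ηv_iP(A_i)/2 + σ². Splitting A_i into B_i and E_i, we conclude that

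$$T_i\ge a_iP_S(B_i)+s_iP_S(E_i)-P(B_i\cap\{F>0\})-\xi_i-2\sigma^2.\tag{12}$$

By (7), ξ_i ≤ L^{−4}(Λ_0/(mu_1) + 2LσL′), and there are at most L² stages. Since 1/u_1 ≤ N ln 2,

$$\frac{\Lambda_0}{mu_1}\le O(\sigma\ln L)+(\ln2)\frac{N\ln(1/\delta)}m.$$

The B_i are disjoint, so (8), (10) and (12) together give

$$P_Sw\le P(F>0)+\sigma\big(L+O(L^{2/3})\big)+\frac34\cdot\frac{N\ln(1/\delta)}m.\tag{13}$$

**Step 3: comparison with the cost function.** Let V_l = {F ≥ α_l, G_l ≤ t_l}. We claim that every z satisfies

$$1-C_{Ne^{-9\eta}}(F(z))\le w(z)+2\sum_l\psi(u_l)1_{V_l}(z)+\sigma.\tag{14}$$

This is trivial if F(z) ≤ 0. Otherwise the left side is ψ(e^{9η}u), where u = 1/(N I(F(z))). If F(z) < α_J, then u > σ^{−2} and the left side is at most σ.

In the remaining case let j be the least index with F(z) ≥ α_j. Either Lemma 4 applies, or z ∈ V_j, or z ∈ V_l for some l with u_l ≤ 1, in which case 2ψ(u_l) > 1. In all three cases the right side of (14) is at least a_j + σ.

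If j = 1 and u_0 = σ², then a_j + σ ≥ 1 and we are done. Otherwise u ≥ u_{j−1}, so e^{9η}u ≥ e^{8η}u_j. From ln(1+r) ≥ 2r/(2+r) we have

$$-\frac{d\ln\psi(r)}{d\ln r}=1-\frac r{(1+r)\ln(1+r)}\ge\frac{\min\{r,1\}}4.$$

Therefore ψ(e^{8η}u_j) ≤ e^{−2ηv_j}ψ(u_j) ≤ a_j, which proves (14).

Condition 1 fails at the end of each stage, and (1+u_l)ψ(u_l) ≤ 1 + ln(1+u_l) ≤ 3L. Hence 2Σ_l ψ(u_l)P_S(V_l) ≤ 6σ. Average (14) over the sample and apply (13). With probability at least 1 − δL^{−5}, every F satisfies

$$P(F\le0)\le P_S\,C_{Ne^{-9\eta}}(F)+\sigma\big(L+O(L^{2/3})\big)+\frac34\cdot\frac{N\ln(1/\delta)}m.\tag{15}$$

**Step 4: all values of N.** Apply (15) to every N′ ≥ 1 whose value of L is √k for a sufficiently large integer k. The failure probabilities δk^{−5/2} sum to at most δ.

Near L, consecutive values of √k differ by O(1/L), which is less than η. Given N, we can therefore choose such an N′ in [Ne^{10η}, Ne^{11η}]. Its parameter η′ satisfies 9η′ ≤ 10η, so N′e^{−9η′} ≥ N. The cost in (15) for N′ is thus at most C_N. Since N′ = (1+O(η))N, its penalty is at most the one in the theorem. ■

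## 4 The lower bound

In the examples, X = {1, …, d} carries the uniform distribution and every label is +1. Base classifiers are then sign vectors, and margins are coordinates. We call the elements of X *cells*.

### 4.1 The base class

The following lemma shows that raising the margin of one cell from 0 to α uses only about I(α) of the available entropy.

**Lemma 7.** Fix β, α_* ∈ (0,1), and let T = ln(n/d) be sufficiently large in terms of them. Suppose that α ∈ (0, α_*] ∪ {1} and that k ≤ d satisfies k I(α) ≤ (1−β)T. Then some set of at most n vectors in {±1}^d has a convex hull containing α′1_E for every set E of k cells and every α′ ∈ [0, α].

**Proof.** Let v = α1_E. Let P_v be the product distribution on {±1}^d with mean v, and P_0 the uniform distribution. Consider a halfspace H = {f : Y(f) ≥ 0}, where Y(f) = ⟨b, f − v⟩.

Under P_v, the variable Y is a sum of independent centred terms. Each has fourth moment at most 4/(1−α_*²) times its squared variance. Hence **E**Y⁴ ≤ K_1(**E**Y²)², where K_1 depends only on α_*. If Y = 0 almost surely, then P_v(H) = 1. Otherwise, the Hölder and Cauchy–Schwarz inequalities give

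$$\frac{(\mathbf EY^2)^{3/2}}{2(\mathbf EY^4)^{1/2}}\le\frac{\mathbf E|Y|}2=\mathbf EY_+\le\sqrt{P_v(H)\,\mathbf EY^2}.$$

In either case P_v(H) ≥ 1/(4K_1).

Under P_v, the variable ln(dP_v/dP_0) has mean k I(α) ≤ (1−β)T. Its variance is zero if α = 1, and otherwise equals k(1−α²) artanh²α ≤ kα² ≤ 2T. By Chebyshev's inequality, it exceeds (1−β/2)T with probability at most 8/(β²T). For large T, therefore,

$$P_0(H)\ge\omega:=\frac{e^{-(1-\beta/2)T}}{8K_1}.$$

Halfspaces in ℝ^d have VC-dimension d+1. By the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), some set of O((d/ω) ln(2/ω)) sign vectors meets every halfspace of P_0-measure at least ω. For large T this number is at most n−2.

The convex hull of this set contains each v, since strict separation would otherwise produce a halfspace H that the set misses. Adding the two constant classifiers puts 0 in the hull, and hence every α′1_E. ■

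### 4.2 Proof of Theorem 3

Here σ = N ln(n/m)/m and L = ln(1/σ). Along the sequence, L → ∞ and eventually L ≤ ln m.

First let α > 0 vary along the sequence so that N I(α) → x ∈ (0,∞), with α either bounded away from 1 or equal to 1. We show that

$$\inf_{0<\alpha'\le\alpha}C(\alpha')\ge\varphi(x)-o(1).\tag{16}$$

Put u = 1/x and H(u) = (1+u) ln(1+u) − u. Fix β ∈ (0,1), and take

$$d=\Big\lceil\frac{mH(u)}{(1-\beta)L}\Big\rceil,\qquad k=\Big\lfloor\frac{(1-\beta)\ln(n/m)}{I(\alpha)}\Big\rfloor=(1-\beta+o(1))\,u\,m\sigma.$$

Eventually d ≤ m. The expected number of sample points in a cell is μ = m/d = (1−β+o(1))L/H(u).

Call a cell *heavy* if it receives at least q = ⌈(1+u)μ⌉ points. Since q²/m → 0, Stirling's formula shows that a cell is heavy with probability at least

$$(1+o(1))\,e^{-\mu}\frac{\mu^q}{q!}=e^{-\mu H(u)-O(\ln\mu)}=\sigma^{1-\beta+o(1)}.$$

The expected number of heavy cells is thus at least mσ·σ^{−β+o(1)}, and its ratio to k tends to infinity. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the variance of this number is at most its mean. With probability tending to one, there is a set E of k heavy cells.

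Take the class of Lemma 7, which is fixed before the sample is drawn. Because (C, ε) is valid, some sample both has such a set E and satisfies (1). Apply (1) to F = α′1_E, and put

$$p=P(E)=k/d=\big((1-\beta)^2+o(1)\big)\frac{u\,\sigma L}{H(u)}.$$

Since C(0) ≤ 1, we obtain

$$1-p\le1-P_S(E)\,(1-C(\alpha'))+\epsilon.$$

The cells of E are heavy, so P_S(E) ≥ (1+u)p. Hence

$$1-C(\alpha')\le\frac{1+(1+o(1))\sigma L/p}{1+u}=\frac1{1+u}\Big(1+\frac{H(u)}{(1-\beta)^2u}\Big)+o(1).$$

As β → 0, the main term tends to ln(1+u)/u = 1 − φ(x). This proves (16).

It remains to show uniformity. Suppose that C(α′) ≤ C_N(α′) − γ along a subsequence, for some fixed γ > 0 and varying α′. Applying (1) to constant combinations shows that C ≥ 1−ε on [−1,0] and C ≥ −ε everywhere. So α′ > 0 eventually, and N I(α′) is bounded. Pass to a subsequence on which α′ and N I(α′) both converge.

- If N I(α′) has a positive limit, apply (16) with α = α′, or with α = 1 in case α′ → 1.
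- If N I(α′) → 0, fix x ∈ (0, 1/4) with φ(x) > 1 − γ/2, and apply (16) with N I(α) = x.

Each case contradicts the choice of α′. ■

## 5 Particular cost functions

Voting algorithms usually fix a shape c and use the cost C(α) = c(λα), where λ sets the resolution. For such a shape define

$$\kappa(c)=\inf\{K>0:\ c(t)\ge\varphi(Kt^2/2)\text{ for all }t>0\},$$

with inf ∅ = ∞. The next theorem identifies κ(c) as the coefficient in the least penalty.

**Theorem 8.** Let c: ℝ → ℝ satisfy c(0) = 1 and c(t) ≥ 1 for t < 0. Let λ → ∞, σ := λ² ln n/m → 0 and ln m = o(ln n). Then the least penalty ε* of the cost c(λα) satisfies

$$\frac{\epsilon^*}{\sigma\ln(1/\sigma)}\longrightarrow\kappa(c)\in[0,\infty].$$

If c has right derivative −b < 0 at the origin, then ε* ≥ (b − o(1))√(2σ).

**Proof.** If K > κ(c), then (3) gives c(λα) ≥ C_N(α) for N = Kλ². Theorem 2, with δ = 1/2, shows that the upper limit of the ratio is at most K.

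Conversely, ε* ≥ 0, as the combination F = 0 shows. Suppose the ratio is below some K ∈ (0,∞) along a subsequence. Theorem 3, with N = Kλ², gives c(t) ≥ φ(Kλ²I(t/λ)) − o(1) for each t > 0. In the limit c(t) ≥ φ(Kt²/2), so κ(c) ≤ K.

For the last claim, use Lemma 7 with d = m², k = m and I(α) = (1−β) ln(n/d)/m. Let E contain every sampled cell. Then α1_E has error 1 − 1/m and sample cost c(λα), so ε* ≥ 1 − c(λα) − 1/m. Now λα = (1+o(1))√(2(1−β)σ) and 1/m = o(√σ). Let β → 0. ■

Table 1 lists some cases.

| Shape c(t) for t > 0 | Least penalty |
|---|---|
| e^{−t} (AdaBoost), 1 − tanh t (DOOM II), max{1−t, 0} | at least (1−o(1)) √(2σ) |
| e^{−t²}, or the indicator of t ≤ 1 | not O(σ ln(1/σ)) |
| 1/(1+t²) | (1+o(1)) σ ln(1/σ) |
| φ(t²/2), the smallest shape with this penalty | (1+o(1)) σ ln(1/σ) |

**Table 1.** Least penalties under the assumptions of Theorem 8.

Finally, we justify the comparison with (2) made in the introduction.

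**Corollary 9.** Fix p > 0 and δ ∈ (0,1), and let ρ = ln n/m → 0. With probability at least 1−δ, every F ∈ co(ℱ) with P_S[0 < yF(**x**) ≤ r] ≤ pr for all r > 0 satisfies

$$\Pr[yF(\mathbf x)\le0]\le P_S[yF(\mathbf x)\le0]+(1+o(1))\Big(\frac{\pi^2p^2}2\,\rho\ln\frac1\rho\Big)^{1/3}.$$

**Proof.** The integral formula for φ gives ∫_0^∞ φ(t²) dt = π/3. By (3) and the monotonicity of φ, the positive margins contribute at most (πp/3)√(2/N) to the sample cost. Apply Theorem 2 with

$$N=\Big(\frac{\pi p}{\sqrt2\,\rho\ln(1/\rho)}\Big)^{2/3},$$

for which ln(1/σ) = (1/3+o(1)) ln(1/ρ). ■

Suppose, in addition, that the training error is bounded away from zero and that the fraction of margins in (0, θ] is of order θ for √ρ ≤ θ ≤ 1. Then (2) exceeds the training error by at least a constant multiple of θ + √ρ/θ ≥ 2ρ^{1/4}, whichever θ is chosen.

## 6 Conclusions

For finite base classes of superpolynomial size and small penalties, the normalized cost functions that bound the error of every voted combination have an asymptotically smallest member, C_N. It shares one feature with the sigmoid of DOOM II: it stays bounded at negative margins. It differs in being flat at the origin and in decaying only as an inverse square. Theorem 8 shows that a fixed shape needs both properties to achieve a penalty of order σ ln(1/σ).

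The results have three limits. The lower bound does not cover costs with C(0) > 1, which include some B-admissible ones. The relative error in Theorem 2 decays slowly, so the constants are sharp only asymptotically. The results also concern generalization alone: C_N is nonconvex and has zero gradient on misclassified examples, and we make no claim that gradient descent minimizes it.
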